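# Optimal batch–sample trade-offs for Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced algorithms solve a discounted Markov decision process by combining $B$ exact products with the transition matrix and $m$ sampled transitions per state-action pair. For effective horizon $\kappa$, the best known trade-off is $B\sqrt m\approx\kappa$. We show that the optimal trade-off is $B(B+m)\approx\kappa$. Our upper and lower bounds match up to logarithmic factors when $m\ge\sqrt\kappa$, and up to a factor $\kappa^{o(1)}$ otherwise. The lower bound covers all randomized algorithms. The upper bound adapts the analysis of SVRG for quadratic functions to the Bellman equation. As a consequence, a process with $N$ state-action pairs and transition matrix $P$ can be solved to high precision in time $\tilde O(\mathrm{nnz}(P)+N\kappa^{1+o(1)})$.

## 1 Introduction

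Variance-reduced algorithms access their input in two ways. A batch query computes an expectation exactly, while a sample query returns a cheap random draw. A basic question is how many samples are needed to replace a given number of batch queries. We answer it for discounted Markov decision processes (MDPs).

An MDP has $n$ states, $N\ge n$ state-action pairs, an $N\times n$ stochastic matrix $P$, a reward vector $r$ and a discount factor $\gamma$. Its optimal value $v^*$ solves
$$v^*(s)=\max_a\,(r+\gamma Pv^*)(s,a).\tag{1.1}$$
Let $\kappa:=\gamma/(1-\gamma)$ be the effective horizon. A *batch query* returns $Pv$ for a chosen vector $v$. A *sample query* returns one random successor of every pair. We want $v^*$ to precision $\epsilon$ in the maximum norm, with probability $1-\delta$. The notation $\tilde O$ hides powers of $\log(N\kappa/(\epsilon\delta))$.

Value iteration uses $\tilde O(\kappa)$ batch queries. Sidford et al. (2018) reduce this number to $\tilde O(1)$ with $\tilde O(\kappa^3)$ sample queries, and Jin et al. (2024) do so with $\tilde O(\kappa^2)$. By reusing samples, Jin et al. (2025) obtain $\tilde O(\kappa/h)$ batch queries and $\tilde O(h^2)$ sample queries for any $h\in[1,\kappa]$. To our knowledge, it was open whether this trade-off can be improved, and no lower bound was known for unrestricted algorithms.

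Our starting point is the analysis of Q-SVRG by Kahalé (2020). Once a quadratic problem is recentred with one exact gradient, the sampling variance is controlled by the energy of the current error, and its cumulative effect telescopes. An epoch with $m$ samples then multiplies the squared error by $O(\kappa/m)$, where $\kappa$ is the condition number. Equation (1.1) is neither linear nor symmetric, and has no such energy. We construct a substitute that controls the variance and is itself contracted by each epoch. This gives the following results.

1. With $l$ epochs, each using one batch query and $m$ sample queries, the squared error bound is multiplied by $\tilde O(\kappa/m)^l$. More generally, $\tilde O(\kappa/h)$ batch queries and $\tilde O(h)$ sample queries suffice. This is a quadratic saving in samples over Jin et al. (2025).
2. Without any sample query, $\tilde O(\kappa^{1/2+o(1)})$ batch queries suffice.
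3. Every algorithm with $B$ batch queries and $m$ sample queries satisfies $(B+1)(B+m+1)=\Omega(\kappa/\log^2\kappa)$. Hence the exponents in the first two results are optimal.
4. An explicitly given MDP can be solved in time $\tilde O(\mathrm{nnz}(P)+N\kappa^{1+o(1)})$, where $\mathrm{nnz}(P)$ counts the nonzero entries of $P$. The corresponding bounds of Jin et al. (2024, 2025) are $\tilde O(\mathrm{nnz}(P)+N\kappa^2)$ and $\tilde O(\mathrm{nnz}(P)+\kappa\sqrt{N\,\mathrm{nnz}(P)})$.

### 1.1 Other related work

Recentring was introduced for SVRG by Johnson and Zhang (2013), and for MDPs by Sidford et al. (2018). Hannah et al. (2018) show that long SVRG epochs contract by more than a constant factor. Our first algorithm is the operator splitting iteration of Rakhsha et al. (2022), run with a fresh empirical model in each epoch. Their maximum-norm analysis requires a model close to $P$ in total variation, which a sparse empirical model need not be.

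Our variance bound is related to the total variance argument of Azar et al. (2013), and we use the leave-one-out device of Agarwal et al. (2020). Li et al. (2020) show that about $\kappa$ samples per pair already give nontrivial accuracy without batch queries. The reduction to a shorter horizon and the reuse of samples come from Jin et al. (2025). Our recursion over horizons resembles the directed Laplacian solver of Cohen et al. (2017). Our simulation of samples is a variant of the perfect $\ell_1$ sampler of Jayaram and Woodruff (2018).

Goyal and Grand-Clément (2023) and Lee and Ryu (2023) show that value iteration cannot be substantially accelerated by methods whose iterates obey a span condition. Our second result queries vectors outside that span. Our lower bound combines pointer chasing (Nisan and Wigderson 1993), the standard information bound for the index problem, and a Gaussian orthogonalization step as in Simchowitz et al. (2018). Interior point methods run in time $\tilde O(Nn+n^{2.5})$ (van den Brand et al. 2021), which is preferable when $\kappa$ is very large.

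Section 2 presents the algorithms and the theorems, and Section 3 gives applications. The proofs are in the appendix. Running times count arithmetic operations on real numbers.

## 2 The algorithms and their properties

We work under two assumptions.

**Assumption 1 (A1).** The reward $r\in[0,1]^N$ and the discount factor $\gamma\in[1/2,1)$ are known.

**Assumption 2 (A2).** The matrix $P$ is accessed through batch and sample queries. Sampled successors are independent across pairs and across queries.

Throughout, $\|\cdot\|$ is the maximum norm. Operations and inequalities on vectors are coordinatewise. A vector indexed by states is also viewed as a vector indexed by pairs that does not depend on the action. For $\lambda>0$, let
$$L_\lambda u:=(1+\lambda)u-Pu.$$
Given $\rho\in\mathbb R^N$, the *problem* $(\lambda,\rho)$ is to find the unique $u^*\in\mathbb R^n$ such that
$$\min_a\,(L_\lambda u^*-\rho)(s,a)=0\quad\text{for all } s.\tag{2.1}$$
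Equation (1.1) is the problem $(1/\kappa,r/\gamma)$. For any $v$, the recentred problem $(\lambda,\rho-L_\lambda v)$ has solution $u^*-v$. Algorithm 1 repeatedly solves this problem approximately.

> **Algorithm 1.** Procedure Epochs$(\lambda,\rho,l)$
> 1. $v\gets0$.
> 2. Repeat $l$ times:
>    - $\tilde\rho\gets\rho-L_\lambda v$, using one batch query;
>    - $v\gets v+\mathrm{Inner}(\lambda,\tilde\rho)$, using fresh sample queries.
> 3. Return $v$.

We consider two inner procedures. The first, called Model, forms the empirical transition matrix $\hat P$ from $m$ sample queries. It returns the exact solution of $(\lambda,\tilde\rho)$ with $P$ replaced by $\hat P$.

The second is recursive and avoids solving an empirical MDP. For a top-level call with $\lambda=1/h\le1$, set
$$b:=\lceil2e^{\sqrt{\log h}}\rceil,\qquad J:=\lceil\log_b(160bh)\rceil,\qquad K:=\lceil2b\log(3200b^2)\rceil,$$
$$\tau:=\frac1{12800\,b^3J},\qquad M:=\Big(\frac{4000b}{\tau}\Big)^2\log\frac{4NK^J}{\delta}.$$
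These parameters stay fixed during the recursion.

> **Algorithm 2.** Procedure Rec$(\lambda,\rho)$
> 1. If $\lambda\ge160b$, return $\max_a\rho(\cdot,a)/\lambda$.
> 2. $u_0\gets0$.
> 3. For $k=0,\dots,K-1$:
>    - form an empirical matrix $\hat P_k$ from $\lceil M/\lambda\rceil$ fresh sample queries;
>    - $u_{k+1}\gets u_k+\mathrm{Rec}\big(b\lambda,\ \rho-(1+\lambda)u_k+\hat P_ku_k\big)$.
> 4. Return $u_K$.

### 2.1 The worst-case analysis

In the first two theorems, $\lambda=1/h$ with $h\ge1$, the vector $u^*$ solves $(\lambda,\rho)$, and $v$ is the output of Algorithm 1. We always take $\epsilon,\delta\in(0,1/2)$.

**Theorem 2.1.** *Assume A2. Let $\Lambda:=\log(16Nmh/\delta)$ and suppose that $m\ge4\cdot10^4h\Lambda$. If the inner procedure is Model, then with probability at least $1-l\delta$,*
$$\|v-u^*\|^2\le\Big(\frac{10^4h\Lambda}{m}\Big)^{l}h^2\|\rho\|^2 .$$

**Theorem 2.2.** *Assume A2. If the inner procedure is Rec, then $\|v-u^*\|\le2^{-l}h\|\rho\|$ with probability at least $1-l\delta$. Besides its batch query, each epoch uses $O(h^{1+o(1)}\log(N/\delta))$ sample queries and $O(N)$ times as many operations.*

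Reducing the horizon from $\kappa$ to $h$ and reusing samples yields the trade-off.

**Theorem 2.3.** *Assume A1 and A2, and let $h\in[1,\kappa]$. With probability $1-\delta$, a vector within $\epsilon$ of $v^*$ and an $\epsilon$-optimal policy can be found using any one of the following:*

*(i) $\tilde O(\kappa/h)$ batch queries and $\tilde O(h)$ sample queries;*

*(ii) $\tilde O(\kappa/h)$ batch queries, $\tilde O(h^{1+o(1)})$ sample queries and $\tilde O(N\kappa h^{o(1)})$ further operations;*

*(iii) $\tilde O(\kappa^{1/2+o(1)})$ batch queries and no sample query.*

### 2.2 The lower bound

The next theorem allows adaptive queries, exact real answers and unlimited computation.

**Theorem 2.4.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$. Suppose that a randomized algorithm makes at most $B$ batch queries and $m$ sample queries. Suppose also that, on every MDP with horizon $\kappa$ and $N\le\kappa^{30}$ satisfying A1 and A2, it returns a vector within $\kappa/5$ of $v^*$ with probability at least $2/3$. Then*
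$$(B+1)(B+m+1)\ge\frac{c\,\kappa}{\log^2\kappa}.$$
*The same holds for algorithms that return a deterministic $\kappa/5$-optimal policy.*

The hard instances have polynomial size, so the factors $\log N$ in Theorem 2.3 are logarithmic in $\kappa$ on them. For $m\ge\sqrt\kappa$, the smallest possible value of $B+1$ is therefore $\tilde\Theta(1+\kappa/m)$. For $m\le\sqrt\kappa$, it lies between $\tilde\Omega(\sqrt\kappa)$ and $\tilde O(\kappa^{1/2+o(1)})$.

## 3 Examples

### 3.1 Explicit transition matrices

Suppose that the nonzero entries of $P$ are given. A batch query takes $O(\mathrm{nnz}(P))$ time. After building alias tables in $O(\mathrm{nnz}(P))$ time, a sample query takes $O(N)$ time. Theorem 2.3(ii) with $h=\min(\kappa,\mathrm{nnz}(P)/N)$ gives total time
$$\tilde O\big(\mathrm{nnz}(P)+N\kappa h^{o(1)}\big).$$
This is nearly linear in the input size once the rows have $\kappa^{1+o(1)}$ nonzero entries on average. The bounds of Jin et al. (2024, 2025) require about $\kappa^2$ entries for the same conclusion.

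### 3.2 Streamed transition matrices

Suppose that the entries of $P$ can only be read in sequential passes. One pass answers a batch query, and one pass of reservoir sampling answers all the sample queries. Theorem 2.3(ii) gives $\tilde O(\kappa/h)$ passes with $\tilde O(Nh^{1+o(1)})$ words of memory.

## Conclusion

We have determined the trade-off between batch and sample queries for discounted MDPs, and obtained a running time almost linear in the horizon. Two limitations remain. A subpolynomial gap is left when $m<\sqrt\kappa$. Also, the lower bound limits the number of samples at each pair, so it does not cover algorithms that concentrate a total budget of $Nm$ transitions on a few pairs.

## A Proof of Theorem 2.1

### A.1 Measuring the error

Fix a problem $(\lambda,\rho)$ with solution $u^*$. Its *gap* is $\Delta:=L_\lambda u^*-\rho\ge0$, which vanishes at some action of every state.

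The map $u\mapsto\max_a(\rho+Pu)/(1+\lambda)$ is a monotone contraction. This gives the usual comparison principle. If $\min_a(L_\lambda u-\rho)\ge0$ at all states, then $u\ge u^*$. If this minimum is nonpositive at all states, then $u\le u^*$. Comparison with constants shows that
$$\|u^*\|\le\|\max_a\rho\|/\lambda.\tag{A.1}$$

For $f\in\mathbb R^N$, define
$$[f]_\lambda:=\min\{\|\psi\|:\psi\in\mathbb R^n,\ f\le L_\lambda\psi\}.$$
This functional is monotone, subadditive and positively homogeneous. Since $L_\lambda$ multiplies constants by $\lambda$,
$$[L_\lambda x]_\lambda\le\|x\|,\qquad[f]_\lambda\le\|f\|/\lambda.$$
For $\mu\ge\lambda$, the identity $L_\mu\psi=L_\lambda\psi+(\mu-\lambda)\psi$ then gives
$$[f]_\mu\le2[f]_\lambda,\qquad[f]_\lambda\le(\mu/\lambda)[f]_\mu.\tag{A.2}$$

**Definition A.1.** A vector $u$ is *$(c,\varepsilon)$-good* for $(\lambda,\rho)$ if
$$\|u-u^*\|\le\varepsilon\quad\text{and}\quad[(\rho-L_\lambda u)^+-c\Delta]_\lambda\le\varepsilon.$$

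The second condition limits the positive residual that any policy can accumulate, with an allowance for suboptimal actions. Recentring leaves the gap unchanged. Thus $v+u$ is $(c,\varepsilon)$-good for $(\lambda,\rho)$ exactly when $u$ is $(c,\varepsilon)$-good for $(\lambda,\rho-L_\lambda v)$. By (A.1), the vector $0$ is $(0,\|\rho\|/\lambda)$-good.

**Lemma A.1.** *If $0\le c\le1$ and $[\,|\zeta|-c\Delta]_\lambda\le\varepsilon$, then the solution of $(\lambda,\rho+\zeta)$ is within $\varepsilon$ of $u^*$.*

*Proof.* Let $|\zeta|\le c\Delta+L_\lambda\psi$ with $\|\psi\|\le\varepsilon$. Then $L_\lambda(u^*+\psi)-\rho-\zeta\ge(1-c)\Delta\ge0$. At pairs where $\Delta=0$, we have $L_\lambda(u^*-\psi)-\rho-\zeta\le0$. By comparison, the solution lies between $u^*-\psi$ and $u^*+\psi$. ∎

### A.2 Bounding the variance

Let $\mathrm{Var}(u):=P(u^2)-(Pu)^2\in\mathbb R^N$. The next lemma plays the role of the condition $E(Q^2)\le LH$ in Kahalé (2020).

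**Lemma A.2.** *If $0$ is $(1,\varepsilon)$-good and $\|u-u^*\|\le\varepsilon$, then*
$$\big[\mathrm{Var}(u)/\varepsilon-24\Delta-8(\rho-L_\lambda u)^+\big]_\lambda\le40\varepsilon.$$

*Proof.* Let $x:=u-u^*$ and $y:=\varepsilon-x$, so that $0\le y\le2\varepsilon$. At a pair $(s,a)$, the variance of $y$ is at most its second moment about $y(s)$. Hence
$$\mathrm{Var}(x)\le P(y^2)-y^2+2y(Px-x).$$
We have $P(y^2)-y^2\le L_\lambda(4\varepsilon^2-y^2)$. Moreover,
$$Px-x=\lambda x+\Delta+\rho-L_\lambda u\le\lambda\varepsilon+\Delta+(\rho-L_\lambda u)^+ .$$
It follows that
$$\mathrm{Var}(x)/\varepsilon\le4\Delta+4(\rho-L_\lambda u)^++L_\lambda(8\varepsilon-y^2/\varepsilon),$$
where $\|8\varepsilon-y^2/\varepsilon\|\le8\varepsilon$. The same bound applies with $0$ in place of $u$. We conclude using $\mathrm{Var}(u)\le2\mathrm{Var}(u-u^*)+2\mathrm{Var}(u^*)$ and $[\rho^+-\Delta]_\lambda\le\varepsilon$. ∎

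Let $\hat P$ be formed from $m$ samples per pair. For a fixed vector $u$ and a fixed pair, Bernstein's inequality gives, with probability at least $1-2e^{-\Lambda}$,
$$|(\hat P-P)u|\le\sqrt{\frac{2\Lambda\mathrm{Var}(u)}m}+\frac{4\Lambda\|u\|}{3m}.\tag{A.3}$$

**Lemma A.3.** *Under the hypotheses of Lemma A.2, let $0<t\le1$ and $|\zeta|\le t\sqrt{2\lambda\mathrm{Var}(u)}+9t^2\lambda\varepsilon$. Then*
$$\big[\,|\zeta|-24t\Delta-8t(\rho-L_\lambda u)^+\big]_\lambda\le50t\varepsilon.$$
*If $u$ is also $(1,\varepsilon)$-good, then $[\,|\zeta|-32t\Delta]_\lambda\le58t\varepsilon$.*

*Proof.* The arithmetic-geometric mean inequality gives $|\zeta|\le t(\mathrm{Var}(u)/\varepsilon+10\lambda\varepsilon)$. The first claim follows from Lemma A.2, and the second from subadditivity. ∎

### A.3 Combining the bounds

Consider one epoch. Condition on the past and recentre, so that $0$ is $(1,\varepsilon)$-good for a fixed problem $(\lambda,\rho)$. Let $\hat u$ be the output of Model and $\zeta:=(\hat P-P)\hat u$. Then $\hat u$ solves $(\lambda,\rho+\zeta)$, and so $(\rho-L_\lambda\hat u)^+\le|\zeta|$. Put
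$$t:=\sqrt{h\Lambda/m}\le1/200,\qquad E:=\max(\varepsilon,\|\hat u-u^*\|).$$

We first handle the dependence of $\hat u$ on $\hat P$. Equation (2.1) gives $\|\max_a\rho\|\le3\varepsilon$. Applying (A.1) to the empirical problem shows that $\|\hat u\|\le3h\varepsilon$.

Fix a pair $(s,a)$. For real $z$, let $u^z$ solve the empirical problem with the term $(\hat Pu)(s,a)$ replaced by the constant $z$. This vector is independent of the samples at $(s,a)$. The fixed-point equation gives $\|u^z-u^{z'}\|\le|z-z'|$, and $\hat u=u^z$ for $z=(\hat P\hat u)(s,a)$.

Take a grid of $[-3h\varepsilon,3h\varepsilon]$ with spacing $\varepsilon/m$ and at most $8mh$ points. With probability at least $1-\delta$, inequality (A.3) holds at every pair for all its grid vectors $u^z$. Passing to the nearest grid point and using $\|\hat u\|\le2E$, we get
$$|\zeta|\le\sqrt{\frac{2\Lambda}m}\Big(\sqrt{\mathrm{Var}(\hat u)}+\frac\varepsilon m\Big)+\frac{4\Lambda E}{m}+\frac{2\varepsilon}m\le t\sqrt{2\lambda\mathrm{Var}(\hat u)}+9t^2\lambda E.$$

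Apply Lemma A.3 with $E$ in place of $\varepsilon$. Since $8t(\rho-L_\lambda\hat u)^+\le|\zeta|/2$,
$$[\,|\zeta|-48t\Delta]_\lambda\le100tE.$$
By Lemma A.1, $\|\hat u-u^*\|\le100tE\le E/2$. Therefore $E=\varepsilon$, and $\hat u$ is $(1,100t\varepsilon)$-good. The theorem follows by induction over the epochs, starting from $\varepsilon=h\|\rho\|$. ∎

## B Proof of Theorem 2.2

### B.1 Bounding the cost

There are $K^i$ calls at depth $i$, and the calls at depth $J$ return in step 1. The number of sample queries is
$$\sum_{i=0}^{J-1}K^{i+1}\lceil Mh/b^i\rceil=O\big(JKMh\,(K/b)^J\big).$$
We have $b=O(h^{o(1)})$, $J=O(1+\sqrt{\log h})$ and $K/b=O(\log b)$. The total is thus $O(h^{1+o(1)}\log(N/\delta))$. Each sample query and each call accounts for $O(N)$ operations.

### B.2 Bounding the error

An epoch forms at most $2K^J$ products $\hat P_ku_k$. In each of them, $u_k$ is determined before $\hat P_k$ is drawn. With probability at least $1-\delta$, they all satisfy (A.3) at all pairs, with $\Lambda=\log(4NK^J/\delta)$. This step does not need independence across pairs. The rest of the argument is deterministic on this event.

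Let $\theta:=1/(40b)$. The theorem follows from the next lemma by induction over the epochs.

**Lemma B.1.** *Consider a call $\mathrm{Rec}(\lambda,\rho)$ at depth $J-j$. If $0$ is $(1,\varepsilon)$-good for $(\lambda,\rho)$, then the output is $(2j\tau,\theta\varepsilon)$-good.*

*Proof.* Suppose that $j=0$, so that $\lambda\ge4/\theta$ and the output is $u=\max_a\rho/\lambda$. Since $\lambda u^*=\max_a(\rho+Pu^*-u^*)$, we have $\|u-u^*\|\le2\varepsilon/\lambda\le\theta\varepsilon$. Also $\rho-L_\lambda u\le Pu-u\le4\varepsilon\le\lambda\theta\varepsilon$. This proves the base case.

Now let $j\ge1$. Put $\mu:=b\lambda$, $c':=2(j-1)\tau$ and $c:=2j\tau\le1/2$. Define
$$\zeta_k:=(\hat P_k-P)u_k,\qquad a_k:=\|u_k-u^*\|,\qquad e_k:=a_k+2\tau\varepsilon.$$
Let $g_0:=[\rho^+-\Delta]_\mu\le2\varepsilon$, and $g_k:=[(\rho-L_\lambda u_k)^+-c\Delta]_\mu$ for $k\ge1$. Finally, let $\varepsilon_k:=g_k+3e_k$. We show by induction on $k$ that
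$$e_k\le y_k,\qquad\varepsilon_k\le20y_k,\qquad\text{where } y_k:=2\varepsilon\Big(1-\frac1{2b}\Big)^k+8b\tau\varepsilon\le3\varepsilon.\tag{B.1}$$
This holds for $k=0$. Assume that it holds for $k$.

*The sampling error.* By (A.2) and (B.1), both $0$ and $u_k$ are $(1,60b\varepsilon)$-good. Lemma A.3 with $t=\tau/(4000b)$, followed by (A.2), gives
$$[\,|\zeta_k|-\tau\Delta]_\mu\le2\tau\varepsilon.\tag{B.2}$$

*The subproblem.* The $k$-th recursive call treats the problem $(\mu,\rho_k)$, recentred at $u_k$, where
$$\rho_k:=\rho+\zeta_k+(\mu-\lambda)u_k.$$
Let $w_k$ and $\Delta_k$ be its solution and gap. The vector $u^*$ solves $(\mu,\rho+(\mu-\lambda)u^*)$, with gap $\Delta$. The two rewards differ by $\chi_k:=\zeta_k+(\mu-\lambda)(u_k-u^*)$. Lemma A.1 and (B.2) give
$$\|w_k-u^*\|\le[\,|\chi_k|-\tau\Delta]_\mu\le(1-1/b)a_k+2\tau\varepsilon\le e_k.\tag{B.3}$$
Since $\Delta_k-\Delta=L_\mu(w_k-u^*)-\chi_k$,
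$$[\pm(\Delta_k-\Delta)-\tau\Delta]_\mu\le2e_k.\tag{B.4}$$
For $k=0$ we have $\zeta_0=0$, so (B.4) holds without the term $\tau\Delta$.

*The input of the call.* We have $\|u_k-w_k\|\le2e_k$ and $\rho_k-L_\mu u_k=\rho-L_\lambda u_k+\zeta_k$. For $k\ge1$, since $c+2\tau\le1$,
$$(\rho_k-L_\mu u_k)^+-\Delta_k\le\{(\rho-L_\lambda u_k)^+-c\Delta\}+\{|\zeta_k|-\tau\Delta\}+\{(1-\tau)\Delta-\Delta_k\}.$$
For $k=0$, the left side equals $\{\rho^+-\Delta\}+\{\Delta-\Delta_0\}$. In both cases, (B.2) and (B.4) show that $u_k$ is $(1,\varepsilon_k)$-good for $(\mu,\rho_k)$.

*The output of the call.* By induction on $j$, the vector $u_{k+1}$ is $(c',\theta\varepsilon_k)$-good for $(\mu,\rho_k)$. With (B.3), this gives $a_{k+1}\le e_k+\theta\varepsilon_k$ and
$$e_{k+1}\le(1-1/b)e_k+4\tau\varepsilon+\theta\varepsilon_k\le\Big(1-\frac1{2b}\Big)y_k+4\tau\varepsilon=y_{k+1}.$$
Next, $\rho-L_\lambda u_{k+1}=\rho_k-L_\mu u_{k+1}-\zeta_k+(\mu-\lambda)(u_{k+1}-u_k)$. As $c\ge c'(1+\tau)+\tau$, the vector $(\rho-L_\lambda u_{k+1})^+-c\Delta$ is at most
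$$\{(\rho_k-L_\mu u_{k+1})^+-c'\Delta_k\}+c'\{\Delta_k-(1+\tau)\Delta\}+\{|\zeta_k|-\tau\Delta\}+\mu(a_k+a_{k+1}).$$
Hence
$$g_{k+1}\le\theta\varepsilon_k+e_k+2\tau\varepsilon+a_k+a_{k+1}\le3e_k+2\theta\varepsilon_k.$$
Using $2\tau\varepsilon\le e_k$ and $b\ge2$, we obtain
$$\varepsilon_{k+1}\le12e_k+5\theta\varepsilon_k\le14y_k\le20y_{k+1}.$$
This proves (B.1).

The choice of $K$ and $\tau$ gives $y_K\le\varepsilon/(800b^2)$. By (A.2), the vector $u_K$ is $(c,20by_K)$-good, and $20by_K\le\theta\varepsilon$. ∎

## C Proof of Theorem 2.3

It suffices to approximate $v^*$. Indeed, the greedy policy for a vector within $\epsilon'$ of $v^*$ is $2\kappa\epsilon'$-optimal, and one batch query computes it.

### C.1 Reusing the samples

Let $\lambda:=1/\kappa$, $\mu:=1/h$ and $\rho:=r/\gamma$. Denote by $F(v)$ the solution of $(\mu,\rho+(\mu-\lambda)v)$. Then $F(v^*)=v^*$, and Lemma A.1 gives
$$\|F(v)-v^*\|\le(1-h/\kappa)\|v-v^*\|.$$
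Set $T:=\lceil(\kappa/h)\log(4\kappa/\epsilon)\rceil$ and $\eta:=\epsilon h/(2\kappa)$. Let $R_t$ round each coordinate down to the grid $U_t+\eta\mathbb Z$, where the $U_t$ are independent and uniform on $[0,\eta)$. Define an ideal sequence by $v_0=0$ and $v_{t+1}=R_t(F(v_t))$. Then
$$\|v_t-v^*\|\le2\kappa(1-h/\kappa)^t+\epsilon/2.$$
In particular, $\|v_T-v^*\|\le\epsilon$ and $\|v_t\|\le5\kappa$ for all $t$.

The algorithm follows the same recursion, but evaluates $F$ by Algorithm 1, with precision $\eta':=\eta\delta/(8nT)$ and failure probability $\delta/(4T)$. Each evaluation takes $\tilde O(1)$ epochs. All $T$ evaluations use the same stored samples.

The ideal sequence is independent of these samples. Hence, with probability at least $1-\delta/4$, Algorithm 1 is accurate on all $T$ ideal inputs. With probability at least $1-\delta/4$, no coordinate of any $F(v_t)$ is within $\eta'$ of its grid. On both events, the computed sequence equals the ideal one, by induction on $t$. Theorems 2.1 and 2.2 now give (i) and (ii).

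### C.2 Simulating the samples

The following *trial* uses $\ell$ batch queries and attempts to sample from all rows at once. Let $H\ge3$. For each state $j$, draw an independent unit-rate Poisson process on $[0,H]$. Give each point $x$ an independent uniform tag $\xi(x)\in\{-1,1\}^\ell$. For $i\le\ell$, query the vector whose $j$-th entry is $\sum_x\xi_i(x)/x$, the sum being over the points of state $j$. If the $\ell$ signs returned at a row form the tag of exactly one point, that row outputs the state of this point.

Fix a row $p$. Move each point $x$ of a state $j$ with $p_j>0$ to $x/p_j$, and mark it with $j$. The answers at this row are sums of tags, weighted by the reciprocals of the new positions. On $[0,H]$, the moved points form a unit-rate Poisson process. Their marks have law $p$ and are independent of all positions and tags.

Call the trial *successful* at this row if the first moved point lies in $[0,H]$ and its tag equals the returned signs. This event depends only on positions and tags. Given success, the first mark therefore has law $p$.

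We next bound the probability of success. The moved points beyond $1$ have expected total weight
$$\sum_jp_j\log(H/p_j)\le W:=\log(nH).$$
Their weight is thus below $2W$ with probability at least $1/2$. Independently, with probability $1/(2eW)$, the interval $[0,1]$ contains exactly one moved point, and it lies in $[0,1/(2W)]$. That point then outweighs all the others together. Success has probability at least $1/(4eW)$.

Now condition on the positions, and consider any point other than the first, possibly of weight zero. Its $i$-th tag differs from that of the first point with probability $1/2$. In that case, by symmetry of the remaining sum, the $i$-th sign follows the first point with probability at least $1/2$. So this point matches all the signs with probability at most $(3/4)^\ell$.

Consequently, outside an event of probability $e^{-H}+nH(3/4)^\ell$, the row outputs the first mark upon success and outputs nothing otherwise. Logarithmic values of $H$ and $\ell$ make these exceptions negligible over all rows and trials. By a Chernoff bound, $\tilde O(m)$ trials give $m$ independent samples from every row.

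Samples at different rows may be dependent, which Section B.2 allows. We use a separate group of trials for each empirical matrix in Algorithm 1 with Rec, and reuse the groups as in Section C.1. The total number of batch queries is $\tilde O(\kappa/h+h^{1+o(1)})$. Taking $h=\sqrt\kappa$ proves (iii). ∎

## D Proof of Theorem 2.4

We may assume that $\kappa$ is large. Suppose that $(B+1)(B+m+1)<c\kappa/\log^2\kappa$ for a sufficiently small constant $c$.

### D.1 Reducing to finite precision

Let $P$ be an instance with $\kappa^8\le n\le N\le\kappa^{30}$. Put $\eta:=\kappa^{-40}$ and
$$P':=(1-\eta)P+\frac\eta n\mathbf 1\mathbf 1^T+\frac\eta{n^2}G\Pi,$$
where $G$ has independent standard Gaussian entries and $\Pi$ projects orthogonally to $\mathbf 1$. With probability $1-o(1)$, all entries of $G\Pi$ are at most $n$ in absolute value. Then $P'$ is stochastic, and its rows are within $3\eta$ of those of $P$ in $\ell_1$. The value of any policy changes by at most $3\eta(\kappa+1)^2\le1$.

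Run the algorithm on $P'$. Answering its sample queries from $P$ changes the law of the run by $o(1)$ in total variation, since $\eta mN=o(1)$. As $P'\mathbf 1=\mathbf 1$, we may assume that its batch queries are orthonormal and orthogonal to $\mathbf 1$. The answer to $v$ is then $(1-\eta)Pv+\eta n^{-2}Gv$, and $Gv$ is a standard Gaussian vector independent of $P$ and the past.

In this answer, round the entries of $v$, and then those of its product with $P$, to multiples of $\kappa^{-200}$. The Gaussian noise has scale at least $\kappa^{-100}$, so the law of the run again changes by $o(1)$. The algorithm can now generate the noise itself.

We obtain an algorithm for $P$ whose batch queries and answers have $\beta=O(\log\kappa)$ bits per entry. It has accuracy $\kappa/5+2$ with probability at least $1/2$.

### D.2 The hard instance

Let $q$ be a prime in $[\kappa^4,2\kappa^4]$, and set
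$$d:=\lceil24\log_2\kappa\rceil,\qquad D:=(B+1)d,\qquad k:=2^{22}(m+B\beta+1).$$
For small $c$, we have $8kD\le\kappa$.

The states are a start state, the *points* of $\mathbb F_q^2$, and the *labels* $(t,x)$ with $0\le t\le D$ and $x\in\mathbb F_2^d$. Let $f_t$ be the basis vector of $\mathbb F_2^d$ with index $t\bmod d$. For $t\ge1$, the two labels $(t,x)$ and $(t,x+f_t)$ form a *switch*. Each switch $w$ independently draws a uniform string $\sigma_w\in\{0,1\}^k$ and a uniform index $I_w\in\{1,\dots,k\}$. Its *setting* is the bit $\sigma_w(I_w)$.

A *curve* is the graph of a polynomial of degree at most $6$ over $\mathbb F_q$. It has $q$ points, and two distinct curves share at most $6$. Fix distinct curves $C(z,i,\alpha)$ for all labels $z$ with $t\ge1$, all $i\le k$ and all $\alpha\in\{0,1\}$. This is possible because $2kD2^d\le q^7$. If $z=(t,x)$ belongs to switch $w$, the *destination* of $C(z,i,\alpha)$ is $z$ when $i\ne I_w$, and $(t-1,x+\alpha f_t)$ when $i=I_w$.

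The actions are as follows.

- A label $z$ in switch $w$ has one action. It picks $i$ uniformly and moves to a uniform point of $C(z,i,\sigma_w(i))$.
- A point has one action for each assigned curve through it, leading to the destination of that curve. It also has an action leading to $(0,f_1)$.
- Labels in layer $0$ are absorbing. The label $(0,0)$ pays reward $1$ at each step, and all other rewards are $0$.
- The start state has one action leading to each label in layer $D$.

The size satisfies $\kappa^8\le n\le N\le\kappa^{30}$. The settings define a bijection from each layer to the one below. So each layer has exactly one label that leads to $(0,0)$. Call these labels *live*, and the others *dead*.

From a live label, following the curve just used reaches $(0,0)$ in at most $2kD$ steps on average. Its optimal value is thus at least $\kappa+1-2kD\ge3\kappa/4$.

At most $2k(D+1)\le\kappa$ curves have a live destination, and a dead label uses none of them. It therefore moves to a point on such a curve with probability at most $6\kappa/q$. From any other point, all actions lead to dead labels. The largest value $\bar v$ of a dead label satisfies $\bar v\le6\kappa(\kappa+1)/q+\gamma\bar v$, and so $\bar v\le1$.

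Hence a value vector or a policy of accuracy $\kappa/5+2$ identifies the live label in layer $D$.

### D.3 Bounding the information

Give the algorithm all the indices $I_w$. Also give it, at the outset, the index $i$ and the bit $\sigma_w(i)$ behind each of the $m$ samples at every label. It can then simulate all sample queries. The only unknown rows are those of labels, so a batch query matters only through its restriction to the $q^2$ points.

Let $V$ be a fixed list of at most $B$ such restrictions. There are at most $2^Q$ lists, where $Q:=(B+1)q^2\beta$. Let $Y_w(V)$ consist of the sample information and the answers to $V$ at the two labels of $w$.

The mutual information between $\sigma_w$ and $Y_w(V)$ is at most $2(m+B\beta)$. The bits of $\sigma_w$ are independent, and $I_w$ is independent of $(\sigma_w,Y_w(V))$. Thus $(I_w,Y_w(V))$ carries information at most $2(m+B\beta)/k$ about the setting. Let $p$ be the posterior probability of a specified value of the setting. Pinsker's inequality gives $\mathbb E|p-1/2|\le2^{-11}$, and hence
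$$\mathbb E(2p)^8\le1+2^{11}\,\mathbb E|p-1/2|\le2.\tag{D.1}$$

For $1\le j\le B+1$, *segment* $j$ consists of the switches in layers $(j-1)d+1,\dots,jd$. Each label in layer $jd$ is joined to each label in layer $(j-1)d$ by a unique *route*, which prescribes the settings of $d$ switches. A route is *open* if these are the true settings. Its *weight* for $V$ is the product of their posterior probabilities. It is *exposed* for $V$ if it is open and its weight is at least $2^{-d/2}$.

**Lemma D.1.** *For a fixed $V$, a segment has at most $2^{-d}$ exposed routes in expectation. With probability $1-o(1)$, simultaneously for all $V$, every segment has at most $Q':=Q(d+1)$ exposed routes.*

*Proof.* On an exposed route, the product of the $d$ factors $(2p)^8$ is at least $2^{4d}$. By (D.1), independence and Markov's inequality, a given route is exposed with probability at most $2^{-3d}$. A segment has $2^{2d}$ routes, which proves the first claim.

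Routes with no common switch are exposed independently. So a segment contains $Q$ pairwise disjoint exposed routes with probability at most $2^{-dQ}$. A union bound over segments and lists gives total probability at most $(B+1)2^{Q-dQ}=o(1)$. Finally, an open route shares a switch with at most $d$ other open routes. Considering a maximal disjoint family proves the second claim. ∎

### D.4 Following the live path

Fix the random choices of the algorithm. Let $\mathcal T_j$ be its transcript after $j$ batch queries, and let $V_j$ be the list of these queries. Note that $\mathcal T_{j-1}$ determines $V_j$.

The event that $\mathcal T_j$ takes a given value is an intersection of events, one for each switch. Given $\mathcal T_j$, the switches are therefore independent, with the posteriors defined above for the list $V_j$.

Let $Z_j$ be the live label in layer $jd$. For $0\le j\le B$, let $A_j$ be the event that the route from $Z_{j+1}$ to $Z_j$ is exposed for $V_j$. Since $V_0$ is empty, Lemma D.1 gives $\Pr(A_0)\le2^{-d}$.

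For $1\le j\le B$, let $S_j$ be the set of lower endpoints of the routes in segment $j+1$ that are exposed for $V_j$. Replace it by the empty set if it has more than $Q'$ elements. On the event of Lemma D.1, $A_j$ implies $Z_j\in S_j$. Let $S_{B+1}$ consist of the algorithm's guess for $Z_{B+1}$.

For $1\le j\le B+1$, condition on $\mathcal T_{j-1}$ and on all switches outside segment $j$. This fixes both $S_j$ and $Z_{j-1}$. The conditional probability that $Z_j=z$ is the weight, for $V_{j-1}$, of the route from $z$ to $Z_{j-1}$. If $Z_j=z$ and $A_{j-1}$ fails, this weight is below $2^{-d/2}$. Thus
$$\Pr(Z_j\in S_j\text{ and }A_{j-1}\text{ fails})\le Q'2^{-d/2}.$$
Summing over $j$, the final guess is correct with probability at most
$$o(1)+2^{-d}+(B+1)Q'2^{-d/2}.$$
This is $o(1)$, because $(B+1)Q'=O(\kappa^{10}\log^2\kappa)$ and $2^{d/2}\ge\kappa^{12}$. It contradicts the success probability $1/2$ obtained in Section D.1. ∎

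## References

Agarwal, A., Kakade, S. and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.

Azar, M. G., Munos, R. and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.

Cohen, M. B., Kelner, J., Peebles, J., Peng, R., Rao, A. B., Sidford, A. and Vladu, A. (2017). Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*.

Goyal, V. and Grand-Clément, J. (2023). A first-order approach to accelerated value iteration. *Operations Research* 71.

Hannah, R., Liu, Y., O'Connor, D. and Yin, W. (2018). Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*.

Jayaram, R. and Woodruff, D. P. (2018). Perfect $L_p$ sampling in a data stream. *FOCS*.

Jin, Y., Karmarkar, I., Sidford, A. and Wang, J. (2024). Truncated variance reduced value iteration. *NeurIPS*.

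Jin, Y., Karmarkar, I., Sidford, A. and Wang, J. (2025). Reusing samples in variance reduction. arXiv preprint.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

Kahalé, N. (2020). Improved SVRG for quadratic functions. arXiv preprint.

Lee, J. and Ryu, E. K. (2023). Accelerating value iteration with anchoring. *NeurIPS*.

Li, G., Wei, Y., Chi, Y., Gu, Y. and Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing* 22.

Rakhsha, A., Wang, A., Ghavamzadeh, M. and Farahmand, A.-m. (2022). Operator splitting value iteration. *NeurIPS*.

Sidford, A., Wang, M., Wu, X. and Ye, Y. (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.

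Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z. and Wang, D. (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*.
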